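\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}\newtheorem{rmk}[thm]{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Wn}{W_{\mathrm{new}}}
\newcommand{\qh}{\widehat{q}}

\begin{document}

\title{\textbf{Exact and efficient conformal performance prediction\\ using overlapping training sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to predict, from $n$ exchangeable observations, the loss an arbitrary learning algorithm will incur after training on $m$ new points. Conformal performance prediction does this using disjoint training sets. We allow the sets to overlap. First, we determine the worst-case coverage error of cross-validation quantiles, including its leading constant. It is of order $(m/n)\log(n/m)/\log\log(n/m)$ unless $m$ is very small, whereas earlier arguments give $m^2/n$ or $\sqrt{m/n}$. We then remove this error. The resulting interval has exactly the nominal coverage in the absence of ties. For iid data, the training-conditional coverage of each endpoint is as accurate as any exact method permits, for every algorithm and continuous loss distribution, up to a factor $1+\eta$ and an additive $O(m/n)$.
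\end{abstract}

\tableofcontents

\section{Introduction}

People who adopt a learning algorithm usually train it on their own data, while the evidence for it comes from somebody else's. A useful evaluation should therefore answer the following question, without unverifiable assumptions about the algorithm.
\begin{center}
\textit{``If this method is retrained on $m$ new points, what losses should I be prepared for?''}
\end{center}
Holland \cite{holland} gave an answer called conformal performance prediction (CPP). The $n$ available points are cut into $k=\lfloor n/(m+1)\rfloor$ disjoint blocks, each supplying one training set and one test point. Two order statistics of the $k$ losses form an interval $\widehat{\mathcal E}_\alpha$. His main theorem for algorithms \cite[Sec.~3.2.1]{holland} says that for exchangeable data and a symmetric algorithm, the loss $\Wn$ of a new training and testing run satisfies
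\begin{equation}\label{eq:holland}
1-\alpha\le \PP\{\Wn\in\widehat{\mathcal E}_\alpha\}\le 1-\alpha+\frac{2}{k+1},
\end{equation}
where the upper bound assumes there are no ties.

This construction extracts only $k$ numbers from $n$ points. As a result, the coverage of the interval actually reported fluctuates on the scale $\sqrt{m/n}$, even for an algorithm that barely depends on its training set. The natural remedy is to reuse points, as in cross-validation. Holland notes that doing so naively damages the guarantee, and leaves more data-efficient procedures as an open direction.

\paragraph{Letting the training sets overlap}
We obtain three results, none of which assumes stability or symmetry of the algorithm.
\begin{enumerate}
\item \textbf{The coverage of cross-validation.} Let $\lambda=(m+1)/(n-m)$, let $\omega^\omega=1/\lambda$, and put $\Lambda=\min\{m+1,\omega\}$. The $t$-quantile of the losses over all train/test splits covers $\Wn$ with probability within $\lambda(\Lambda+1)$ of $t$ (Theorem \ref{thm:cv}). The worst under-coverage is $(t+o(1))\lambda\Lambda$, and the worst over-coverage is $(1-t+o(1))\lambda\Lambda$ (Theorem \ref{thm:sharp}).
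\item \textbf{Exact and efficient CPP.} Our main result (Theorem \ref{thm:main}) replaces the slack $2/(k+1)$ in (\ref{eq:holland}) by zero. At the same time, it reduces the conditional coverage error of each endpoint to $(1+\eta)\sigma_t+O(m/n)$. Here $\sigma_t$ is the first-order standard error of complete cross-validation. To leading order it is never larger than the error of the block method, and it can be smaller by a factor of $\sqrt m$ or more.
\item \textbf{Optimality.} At every algorithm and distribution with continuous losses, the leading term $\sigma_t$ cannot be improved by any exact method. Allowing conservative methods gains at most a constant factor (Theorem \ref{thm:lower}).
\end{enumerate}

\paragraph{Relation to earlier work}
We know of three general arguments that apply to quantiles over all splits. The closest is the U-risk control of Angelopoulos et al.\ \cite[Sec.~4.5]{crc}; see also \cite[Sec.~2.1.2]{batch}. It assigns the worst possible value to every split containing an unobserved point. This costs order $m^2/n$ in coverage and is vacuous for $m\gg\sqrt n$. Second, one can average conformal $p$-values over partitions, which doubles the guaranteed error rate \cite{ruschendorf,vovkwang}. Third, for iid data, concentration of the subsampling distribution gives an error of order $\sqrt{m/n}$ \cite{hoeffding63,romano}. At $m=\sqrt n$, the best of these bounds is $n^{-1/4}$. We show that the true order is $n^{-1/2}\log n/\log\log n$.

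Another option is to compute all leave-one-out losses inside each block and apply the hierarchical conformal method of Lee, Barber and Willett \cite{hcp}. This has slack $O(m/n)$ and helps when losses within a block are weakly dependent, but for other algorithms it gains nothing (section \ref{sec:examples}). The batch method of \cite{batch} avoids blocks, but requires the target to be a monotone function of per-point scores. Finally, Luo and Barber \cite{luo} prove hardness results for testing an algorithm's expected loss when $n/m$ is bounded. Our gains concern large $n/m$.

\paragraph{Paper outline}
Section \ref{sec:bg} collects the facts we need about overlapping samples. Section \ref{sec:cpp} gives the procedures and their guarantees, and section \ref{sec:examples} works through two examples. Proofs not given in the text are in appendix \ref{sec:proofs}.

\section{Background on overlapping samples}\label{sec:bg}

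\paragraph{General notation}
Let $m\ge1$, $r=m+1$ and $[n]=\{1,\ldots,n\}$. We observe $Z_1,\ldots,Z_n$, and the future run uses $Z_{n+1},\ldots,Z_{n+r}$. For an index set $D$, let $\TT(D)$ be the set of ordered $r$-tuples of distinct elements of $D$. Given a measurable algorithm $\mathcal A$ and real-valued loss $L$, each tuple $S=(s_1,\ldots,s_r)$ has the loss
\[
W_S=L\big(\mathcal A(Z_{s_1},\ldots,Z_{s_m});Z_{s_r}\big),
\]
and $\Wn=W_{(n+1,\ldots,n+r)}$. Randomized algorithms are included by appending an independent seed to each data point. We say there are \emph{no ties} if the losses of two disjoint tuples are almost surely different. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

\paragraph{Quantile background}
For $0<t<1$, let $Q_t[D]$ be the $\lceil t|\TT(D)|\rceil$th smallest of the losses $W_S$, $S\in\TT(D)$. We abbreviate $Q_t[[n]]$ to $Q_t$. For a family $\BB$ of tuples, its \emph{density} in $D$ is
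\[
d_\BB(D)=|\BB\cap\TT(D)|\,/\,|\TT(D)|.
\]
When the data are iid, $F$ denotes the distribution function of $\Wn$. A prediction bound $\qh$, computed from the observed data and possibly extra randomness, then has conditional coverage $F(\qh)$. We measure its accuracy by
\[
\err_t(\qh)=\|F(\qh)-t\|.
\]

\paragraph{U-statistic background}
Suppose the data are iid and $F$ is continuous. Let $G_D(u)$ be the density in $D$ of $\{S:F(W_S)\le u\}$. This is a U-statistic of order $r$ with mean $u$. Define
\begin{equation}\label{eq:sigma}
\psi_t(z)=\sum_{i=1}^r\Big(\PP\{F(\Wn)\le t\mid Z_{n+i}=z\}-t\Big),\qquad
\sigma_t(\nu)^2=\frac{\EE\psi_t(Z_1)^2}{\nu},
\end{equation}
and write $\sigma_t=\sigma_t(n)$. Hoeffding's variance formula \cite{hoeffding48} provides numbers $w_1,\ldots,w_r\ge0$, with $w_1=\EE\psi_t(Z_1)^2/r$ and $\sum_jw_j\le t(1-t)$, such that for every $D$ of size $\nu\ge r$,
\begin{equation}\label{eq:hoeffding}
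\Var G_D(t)=\sum_{j=1}^r\binom rj\binom \nu j^{-1}w_j .
\end{equation}
The coefficient of $w_j$ is at most $(r/\nu)^j$. Hence
\begin{equation}\label{eq:var}
\|G_D(t)-t\|\le\sigma_t(\nu)+\frac r\nu,\qquad \sigma_t^2\le t(1-t)\frac rn .
\end{equation}

\paragraph{Deleting random points}
Now fix a family $\BB$, with no probabilistic model for the data. Let $A$ have $s>r$ elements and put $u=d_\BB(A)$. For $i\in A$, let $u+a_i$ be the fraction belonging to $\BB$ among the tuples in $\TT(A)$ that contain $i$. Then $\sum_ia_i=0$. Since a fraction $r/s$ of all tuples contain $i$,
\begin{equation}\label{eq:step}
d_\BB(A\setminus\{i\})-u=-\frac{r}{s-r}\,a_i\le\frac{r}{s-r}\,u.
\end{equation}
Thus deleting one point can move the density by about $r/s$. However, few points have this much influence. Let $V=s^{-1}\sum_ia_i^2$, draw $S$ uniformly from $\TT(A)$, and put $\Gamma=\sum_{i\in S}a_i$. We have $\EE\Gamma=0$, and $\EE\Gamma^2\le rV$ because the sampling is without replacement. Also,
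\[
\EE[\Gamma I_{\{S\in\BB\}}]=\sum_i a_i\,\frac rs\,(u+a_i)=rV .
\]
Cauchy--Schwarz gives $(rV)^2\le u(1-u)\,rV$, that is,
\begin{equation}\label{eq:influence}
V\le u(1-u)/r.
\end{equation}
Deleting $r$ points in turn gives the usual reverse martingale for U-statistics. By (\ref{eq:influence}), the standard deviation of all $r$ steps together is no larger than the bound on a single step. The exponential argument of Freedman \cite{freedman} then yields a Poisson-type tail.

\begin{lem}[Deletion lemma]\label{lem:del}
Let $|D|=n+r$ with $n\ge r$, let $\lambda=r/(n-m)$, and draw $S$ uniformly from $\TT(D)$. For any $\BB$, the variable $d_\BB(D\setminus S)$ has mean $d_\BB(D)$ and variance at most $\lambda^2d_\BB(D)$. If $y>0$, $0<t\le\kappa\le1$ and $d_\BB(D)\le t-\lambda y$, then
\[
\PP\{d_\BB(D\setminus S)\ge t\}\le\Big(\frac{e}{4\kappa y}\Big)^{y/\kappa},
\]
and this probability is zero when $y>\kappa r$.
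\end{lem}

\section{CPP with overlapping training sets}\label{sec:cpp}

\subsection{The coverage of cross-validation}

We begin with the most direct way to reuse data, which is to report the quantile $Q_t$ over all splits. For $n\ge2m+1$, set $\lambda=r/(n-m)$, let $\omega\ge1$ solve $\omega^\omega=1/\lambda$, and define
\[
\Lambda=\min\{r,\omega\},\qquad g(n)=\lambda(\Lambda+1).
\]
As $\lambda\to0$, we have $\omega\sim\log(1/\lambda)/\log\log(1/\lambda)$.

\begin{thm}[Cross-validation quantiles]\label{thm:cv}
If $Z_1,\ldots,Z_{n+r}$ are exchangeable and $n\ge 2m+1$, then for every algorithm, loss and $0<t<1$,
\[
\PP\{\Wn\le Q_t\}\ge t-g(n),\qquad \PP\{\Wn<Q_t\}\le t+g(n).
\]
\end{thm}

The factor $\Lambda$ cannot be removed, and the leading constants can be identified.

\begin{thm}[Worst-case coverage]\label{thm:sharp}
Fix $0<t<1$, and let $m\to\infty$ with $m/n\to0$. Taking suprema over algorithms, losses and exchangeable distributions with no ties,
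\begin{align*}
\sup\big(t-\PP\{\Wn\le Q_t\}\big)&=(t+o(1))\,\lambda\Lambda,\\
\sup\big(\PP\{\Wn\le Q_t\}-t\big)&=(1-t+o(1))\,\lambda\Lambda.
\end{align*}
The same holds if only deterministic symmetric algorithms are allowed.
\end{thm}

Theorem \ref{thm:cv} already makes repeated random splitting valid, after a small change of level.

\begin{cor}[CPP by repeated splitting]\label{cor:mc}
In the setting of Theorem \ref{thm:cv}, draw $B$ tuples independently and uniformly from $\TT([n])$, and sort their losses as $W_{(1)}\le\cdots\le W_{(B)}$. If $j=\lfloor(B+1)(\alpha/2-g(n))\rfloor\ge1$, then
\[
\PP\{W_{(j)}\le\Wn\le W_{(B+1-j)}\}\ge1-\alpha.
\]
With no ties, this probability is at most $1-\alpha+4g(n)+2/(B+1)$.
\end{cor}

\subsection{Exact CPP for algorithms}

By Theorem \ref{thm:sharp}, no fixed change of level gives cross-validation quantiles the $O(m/n)$ calibration of the block method. We therefore estimate the coverage error and cancel it.

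In this sub-section, ties are broken by replacing $W_S$ with $(W_S,\xi_S)$, ordered lexicographically, where the $\xi_S$ are independent uniform variables. The second coordinate is dropped when an endpoint is reported. Define
\begin{equation}\label{eq:bias}
b_t[D]=\frac1{|\TT(D)|}\sum_{S\in\TT(D)}I_{\{W_S\le Q_t[D\setminus S]\}}-t .
\end{equation}
This is an unbiased estimate of the coverage error of a quantile computed from $|D|-r$ points.

Subtracting this estimate from the level, in the spirit of bootstrap calibration \cite{beran}, would create a new error. Instead, we make the correction on a smaller, separate fold, which is used with small probability. The error on that fold is corrected on a still smaller one, and so on. The last fold uses disjoint blocks and has no error. The idea of cancelling bias through a randomly selected level comes from Monte Carlo debiasing \cite{mcleish,rhee}.

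The procedure has two parameters: a ratio $0<\gamma\le1/4$, and an integer $K\ge\max\{4/\alpha,2/\gamma\}$ such that
\begin{equation}\label{eq:K}
g(\nu)\le\gamma^3\min\{\alpha/4,(1-\alpha)/2\}\quad\text{whenever }\nu\ge(K-1)r.
\end{equation}
For such $\nu$ we have $\lambda\le1/(K-2)$, and $\lambda(\omega+1)\to0$ as $\lambda\to0$. So $K$ can be chosen to depend only on $\alpha$ and $\gamma$. The steps are listed in Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{Exact algorithm CPP.}\label{alg}
\begin{algorithmic}
\State \textbf{inputs:} algorithm $\mathcal A$, data $Z_1,\ldots,Z_n$, level $\alpha$, parameters $\gamma,K$.
\State Put $N_j=\lfloor(1-\gamma)\gamma^jn\rfloor$. If $N_1<Kr$, set $J=0$ and $D_0=[n]$. Otherwise set $J=\max\{j:N_j\ge Kr\}$, and fix disjoint $D_0,\ldots,D_J\subset[n]$ with $|D_j|=N_j$.
\State For $j<J$, let $D_j^-$ be $D_j$ without its last $r$ indices.
\State Fix $k_J=\lfloor|D_J|/r\rfloor$ disjoint tuples in $D_J$, and call their losses the block losses.
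\State Independently draw $U$ uniform on $[0,1)$, and $j^*\in\{0,\ldots,J\}$ with probabilities $\pi_j\propto\gamma^{3j}$.
\For{$t\in\{\alpha/2,\,1-\alpha/2\}$}
\State Set $t_0=t$, and $t_{j+1}=t-\gamma^{-3}b_{t_j}[D_j]$ for $j<J$.
\State Set $q_j=Q_{t_j}[D_j^-]$ for $j<J$.
\State Let $q_J$ be the $\lfloor(k_J+1)t_J+U\rfloor$th smallest block loss.
\State Set $\qh_t=q_{j^*}$.
\EndFor
\State \textbf{return:} $\widehat{\mathcal E}_\alpha=[\qh_{\alpha/2},\,\qh_{1-\alpha/2}]$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Exact and efficient CPP]\label{thm:main}
For any $\alpha,\eta\in(0,1)$, there are $\gamma$, $K$ and $C$, depending only on $\alpha$ and $\eta$, with the following property. For every algorithm and loss, and all $n,m$ with $\lfloor n/r\rfloor+1\ge2/\alpha$, Algorithm \ref{alg} returns a bounded interval, and:
\begin{enumerate}
\item[(a)] If $Z_1,\ldots,Z_{n+r}$ are exchangeable, then $\PP\{\Wn\in\widehat{\mathcal E}_\alpha\}\ge1-\alpha$. With no ties, $\PP\{\Wn\le\qh_t\}=t$ for both endpoints, and
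\[
\PP\{\Wn\in\widehat{\mathcal E}_\alpha\}=1-\alpha .
\]
\item[(b)] If the data are iid and $F$ is continuous, then both endpoints satisfy
\[
\err_t(\qh_t)\le(1+\eta)\,\sigma_t+C\,\frac rn .
\]
\end{enumerate}
\end{thm}

\begin{rmk}[Comparison with disjoint blocks]
The sample size condition is also needed for the interval in (\ref{eq:holland}) to be bounded. An endpoint of that interval is an order statistic of $k$ independent losses, so its conditional coverage has a Beta distribution. As $k\to\infty$, its error is therefore $(1+o(1))\sqrt{t(1-t)r/n}$ for every algorithm. By (\ref{eq:var}), this is an upper bound for $\sigma_t$. Property (a) alone can be obtained by the standard randomization of ranks \cite{vovk}. The content of the theorem is that (a) and (b) hold together.\hfill$\blacksquare$
\end{rmk}

\begin{rmk}[Scope and cost]
The proofs treat $W_S$ as an arbitrary function of $r$ points. They therefore cover losses evaluated on a whole test set, with $r$ equal to the combined training and test size. Algorithm \ref{alg} enumerates all splits, and we have not optimized its constants. Under a limited computational budget, Corollary \ref{cor:mc} is the version to use.\hfill$\blacksquare$
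\end{rmk}

\subsection{Optimality}

The next result is an information inequality of Cram\'er--Rao type. It holds at each individual distribution, and it applies even to procedures designed for one known algorithm.

\begin{thm}[Lower bound]\label{thm:lower}
Fix $n\ge r$, $0<t<1$, an algorithm, a loss, and a data distribution $P$ for which $F$ is continuous. Let $\qh$ be any possibly randomized prediction bound. Consider iid sampling from all distributions with a bounded density with respect to $P$.
\begin{enumerate}
\item[(a)] If $\PP\{\Wn\le\qh\}=t$ for all of them, then under $P$, for every $\eta>0$,
\[
\err_t(\qh)\ge\frac{\sigma_t}{1+\eta}-\frac{r}{4\eta n}.
\]
\item[(b)] If $\PP\{\Wn\le\qh\}\ge t$ for all of them, or $\PP\{\Wn\le\qh\}\le t$ for all of them, then under $P$,
\[
\err_t(\qh)\ge\frac25\,\sigma_t-\frac rn .
\]
\end{enumerate}
\end{thm}

\section{Illustrative examples}\label{sec:examples}

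\subsection{A stable algorithm: the sample mean}

Take standard Normal data, the sample mean, and squared error, and let $m\to\infty$. The event $F(\Wn)\le t$ says that the residual lies in a symmetric interval, which converges to some $[-c,c]$. The test point's term in (\ref{eq:sigma}) converges in $L^2$ to $I_{\{|z|\le c\}}-t$.

Given that one training point equals $z$, the residual is Normal with mean $-z/m$ and a variance not depending on $z$. The probability of the event is an even function of this mean, with bounded second derivative. Each of the $m$ training terms in (\ref{eq:sigma}) thus has norm $O(m^{-2})$, and $n\sigma_t^2\to t(1-t)$.

For $m=o(\sqrt n)$, Theorem \ref{thm:main} therefore improves on disjoint blocks by a factor of about $\sqrt m$. An error of $\delta$ is reached with $n=O(\delta^{-2}+m/\delta)$ points, where disjoint blocks need order $m/\delta^2$.

\subsection{An unstable algorithm: summation modulo one}

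Take data uniform on $[0,1)$. Let the algorithm return the sum $h$ of its inputs, and let $L(h;z)$ be the fractional part of $h+z$. All leave-one-out losses in a block of size $r$ coincide. Pooling them adds nothing, and the error remains of order $\sqrt{m/n}$. On the other hand, $\Wn$ is uniform conditionally on any one point, so $\sigma_t=0$. Theorem \ref{thm:main} gives an error of $O(m/n)$.

\section{Future directions}

Theorems \ref{thm:main} and \ref{thm:lower} match when $\sigma_t\gg m/n$. We have not determined the best possible error at distributions where $\sigma_t$ is smaller than this. The extremal examples for Theorem \ref{thm:sharp} sample a finite population without replacement, so the worst case under iid sampling remains open. On the practical side, a version of Algorithm \ref{alg} with small constants and few training runs would be valuable.

\appendix
\section{Additional proofs}\label{sec:proofs}

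\begin{proof}[Proof of Lemma \ref{lem:del}]
Delete the entries of $S$ one at a time, and let $X_j$ be the density of $\BB$ after $j$ deletions. Before each deletion there are $s\ge n+1$ points, so $r/(s-r)\le\lambda$. By (\ref{eq:step}) and (\ref{eq:influence}), $(X_j)$ is a martingale, with $X_{j+1}-X_j\le\lambda X_j$ and conditional variance at most $\lambda^2X_j(1-X_j)/r$. Summing over the $r$ steps gives the claims on the mean and variance.

Stop the martingale when it first reaches $[t,1]$, and let $Y$ be its total change divided by $\kappa\lambda$. The event $X_r\ge t$ implies $Y\ge y/\kappa$. The increments of $Y$ are at most $1$, so this is impossible if $y>\kappa r$. Their conditional variances are at most $1/(4\kappa^2r)$. For $\theta\ge0$ and $x\le1$ we have $e^{\theta x}\le1+\theta x+(e^\theta-1-\theta)x^2$. It follows that $\EE e^{\theta Y}\le\exp(e^\theta/(4\kappa^2))$, and so
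\[
\PP\{X_r\ge t\}\le\exp\Big(\frac{e^\theta}{4\kappa^2}-\frac{\theta y}{\kappa}\Big).
\]
If $4\kappa y\ge1$, take $e^\theta=4\kappa y$. Otherwise the stated bound exceeds one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cv}]
Let $D=[n+r]$, fix the losses, and write $\PP_S$ for probability over a uniform $S\in\TT(D)$. For $\delta>0$, put
\[
z_\pm=Q_{t\pm\delta}[D],\qquad \BB_-=\{S:W_S<z_-\},\qquad\BB_+=\{S:W_S>z_+\}.
\]
These families have densities in $D$ at most $t-\delta$ and $1-t-\delta$, respectively. If $d_{\BB_-}(D\setminus S)<t$, then $Q_t[D\setminus S]\ge z_-$. If $d_{\BB_+}(D\setminus S)<1-t$, then $Q_t[D\setminus S]\le z_+$. Since $\PP_S\{W_S\le z_-\}\ge t-\delta$ and $\PP_S\{W_S<z_+\}\le t+\delta$, we obtain
\begin{align}
\PP_S\{W_S\le Q_t[D\setminus S]\}&\ge t-\delta-\PP_S\{d_{\BB_-}(D\setminus S)\ge t\},\label{eq:low}\\
\PP_S\{W_S<Q_t[D\setminus S]\}&\le t+\delta+\PP_S\{d_{\BB_+}(D\setminus S)\ge1-t\}.\label{eq:up}
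\end{align}
When $t-\delta\le0$ or $t+\delta\ge1$, the corresponding inequality holds trivially without its last term.

Apply Lemma \ref{lem:del} with $\kappa=1$ and $\delta=\lambda y$. For $y=\omega$, the last terms are at most $\omega^{-\omega}=\lambda$. For $y=r+1$, they vanish. The left sides of (\ref{eq:low}) and (\ref{eq:up}) are thus at least $t-g(n)$ and at most $t+g(n)$, respectively. By exchangeability, their expectations are the two probabilities in the theorem.
\end{proof}

This argument used only the ordering of the losses. After tie-breaking, the left sides of (\ref{eq:low}) and (\ref{eq:up}) agree. So for every data set with $|D|-r\ge2m+1$,
\begin{equation}\label{eq:pathwise}
|b_t[D]|\le g(|D|-r).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $0<\epsilon<1$. Note that $\Lambda\to\infty$ and $\omega=o(\log(1/\lambda))$.

\emph{Upper bounds.} Use Lemma \ref{lem:del} with $\kappa=t$ in (\ref{eq:low}) and with $\kappa=1-t$ in (\ref{eq:up}), taking $y=(1+\epsilon)\kappa\Lambda$ and $\delta=\lambda y$. If $\Lambda=r$, the tail probability vanishes. If $\Lambda=\omega$, it is at most $e^{O(\omega)}\omega^{-(1+\epsilon)\omega}=\lambda^{1+\epsilon+o(1)}$. The error is therefore at most $(1+\epsilon)\kappa\lambda\Lambda+o(\lambda)$.

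\emph{Lower bounds.} Fix $s\in(0,1)$, and put $h=\lfloor(1-\epsilon)\Lambda\rfloor$, so that $h\to\infty$ and $h\le r$. In a set of $\nu$ points of which $a$ are marked, the fraction of tuples without a marked point is
\[
p(a,\nu)=\prod_{i=0}^{a-1}\Big(1-\frac r{\nu-i}\Big).
\]
For $i=O(1/\lambda)$ we have $i=o(n)$. In this range the factors for $\nu=n$ are uniformly $1-(1+o(1))\lambda$, and they differ from those for $\nu=n+r$ by $O(\lambda^2)$.

Let $a_0$ be the largest integer with $p(a_0,n)>s$. Then $a_0\lambda\to\log(1/s)$ and $p(a_0,n)=s+O(\lambda)$. For $a=a_0+h$, it follows that
\begin{equation}\label{eq:p}
p(a,n)=s-(s+o(1))\lambda h,\qquad p(a,n+r)=p(a,n)+O(\lambda).
\end{equation}

Let the data be a uniformly random ordering of $1,\ldots,n+r$, with the values $1,\ldots,a$ marked. The algorithm returns the number of marked training points. If the training set and the test point $z$ together contain $j$ marked points, the loss is $c(j)+z/(2(n+r))$, where
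\[
c(0)=0,\qquad c(j)=1\ \text{ for }j\ge h,\qquad c(j)=2\ \text{ for }1\le j<h.
\]
Disjoint tuples have different test points, so there are no ties. We claim that, for large $m$, whenever the new tuple contains $j\ge1$ marked points, more than a fraction $s$ of the observed losses lie strictly below $\Wn$.

If $j\ge h$, at most $a_0$ observed points are marked. The observed tuples with $c=0$ then have density greater than $s$, as claimed.

If $1\le j<h$, the number of marked observed points lies between $a_0$ and $a$. The tuples with $c=0$ have density at least $p(a,n)$. The density of tuples with $c=1$ increases with the number of marked points. It is therefore at least the probability of drawing exactly $h$ marked points when $a_0$ are present, which is at least
\[
\binom rh\,p(a_0,n)\Big(\frac{a_0-h}{n}\Big)^h
\ge s\Big(\frac{r(a_0-h)}{nh}\Big)^h
\ge e^{-O(h)}h^{-h}\ge\lambda^{1-\epsilon+o(1)}.
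\]
This is much larger than $\lambda h$. By (\ref{eq:p}), the two densities sum to more than $s$, which proves the claim.

Taking $s=t$, only new tuples without marked points can be covered. Thus
\[
\PP\{\Wn\le Q_t\}\le p(a,n+r)=t-(t+o(1))\lambda h.
\]
Taking $s=1-t$ and negating the loss, every new tuple with a marked point is covered. The coverage is then at least $1-p(a,n+r)=t+(1-t+o(1))\lambda h$. Let $\epsilon\to0$ in all four bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mc}]
Given all the data, the sampled losses are distributed as $Q_{\tau_1},\ldots,Q_{\tau_B}$, for independent uniform $\tau_i$. So $W_{(i)}$ can be represented as $Q_{\tau_{(i)}}$, where $\tau_{(i)}$ is independent of the data and has mean $i/(B+1)$. Averaging Theorem \ref{thm:cv} over $\tau_{(i)}$ gives
\[
\PP\{\Wn\le W_{(i)}\}\ge\frac i{B+1}-g(n),\qquad\PP\{\Wn<W_{(i)}\}\le\frac i{B+1}+g(n).
\]
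The coverage is thus at least $1-2j/(B+1)-2g(n)$. With no ties, it is at most $1-2j/(B+1)+2g(n)$. Substitute the value of $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By (\ref{eq:K}), (\ref{eq:pathwise}) and induction, $|t_j-t|\le\min\{\alpha/4,(1-\alpha)/2\}$ for all $j$. The levels for the lower endpoint therefore lie in $[\alpha/4,1/2]$, and those for the upper endpoint lie in $[1/2,1-\alpha/4]$. Moreover, $(k_J+1)t_J\in[1,k_J]$. This follows from $k_J\ge4/\alpha$ when $J\ge1$, and from the sample size condition when $J=0$. So the endpoints are observed losses, and they are correctly ordered.

Use the tie-broken order, and write $b_j=b_{t_j}[D_j]$. The level $t_j$ depends only on the folds before $D_j$. For $j<J$ and $S\in\TT(D_j)$, there is a permutation of $[n+r]$ that fixes those folds pointwise, sends the new tuple to $S$, and sends $D_j^-$ to $D_j\setminus S$. It preserves the joint law of the losses and tie-breakers. Averaging over $S$ gives
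\[
\PP\{\Wn\le q_j\}=\EE[t_j+b_j].
\]
Given $U$ and the folds before $D_J$, the block losses and $\Wn$ are exchangeable and distinct. Hence
\[
\PP\{\Wn\le q_J\}=\frac{\EE\lfloor(k_J+1)t_J+U\rfloor}{k_J+1}=\EE t_J.
\]
By construction, $\pi_{j+1}(t_{j+1}-t)=-\pi_jb_j$. Therefore
\[
\PP\{\Wn\le\qh_t\}=t+\sum_{j<J}\EE\big[\pi_jb_j+\pi_{j+1}(t_{j+1}-t)\big]=t.
\]
The tie-broken event $\qh_{\alpha/2}<\Wn\le\qh_{1-\alpha/2}$ thus has probability $1-\alpha$, and it implies $\Wn\in\widehat{\mathcal E}_\alpha$. With no ties, $\Wn$ almost surely differs from both real endpoints, so tie-breaking changes none of these comparisons.
\end{proof}

For part (b) we need two lemmas. In both, the data are iid, $F$ is continuous, $t\in(0,1)$ is fixed, and $s\in(0,1)$ may be random. Also $0<\epsilon\le1/2$, and $C_\epsilon$ denotes a constant depending only on $\epsilon$.

\begin{lem}[Quantile error]\label{lem:quant}
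If $|D|=\nu\ge r$, then
\[
\|F(Q_s[D])-t\|\le\frac{\sigma_t(\nu)+\|s-t\|}{1-\epsilon}+C_\epsilon\frac r\nu .
\]
\end{lem}

\begin{proof}
For a distribution function $G$ on $[0,1]$, define
\[
R(G)=\sup_{0\le u\le1}\Big(|G(u)-G(t)-(u-t)|-\epsilon|u-t|\Big)\ge0.
\]
The point $u=F(Q_s[D])$ satisfies $G_D(u-)\le s\le G_D(u)$. Consequently $|s-G_D(t)-(u-t)|\le\epsilon|u-t|+R(G_D)$, and so
\[
(1-\epsilon)|u-t|\le|s-t|+|G_D(t)-t|+R(G_D).
\]
By (\ref{eq:var}), it remains to show $\|R(G_D)\|\le C_\epsilon r/\nu$.

As in \cite{hoeffding63}, $G_D$ is the average, over orderings of $D$, of the empirical distribution functions obtained from $k=\lfloor\nu/r\rfloor$ consecutive disjoint tuples. Since $R$ is convex, $\|R(G_D)\|\le\|R(G)\|$, where $G$ is the empirical distribution function of $k$ iid uniform variables.

Consider the grid formed by $0$, $1$ and the points $t+i/k$ in $[0,1]$, for integer $i$. By monotonicity, restricting the supremum to this grid decreases it by at most $2/k$. At a grid point $u$, the count $X=k|G(u)-G(t)|$ is binomial with mean $p=k|u-t|$. For $x>0$, Bernstein's inequality gives
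\[
\PP\{|X-p|>\epsilon p+x\}\le2\exp\Big(-\frac{(\epsilon p+x)^2}{2p+2(\epsilon p+x)/3}\Big)\le2e^{-\epsilon(\epsilon p+x)/3}.
\]
Summing over the grid yields $\PP\{kR(G)>x+2\}\le C_\epsilon e^{-\epsilon x/3}$. Thus $\|R(G)\|\le C_\epsilon/k$, and $1/k\le2r/\nu$.
\end{proof}

\begin{lem}[Size of the correction]\label{lem:bias}
If $|D|=\nu+r$ with $\nu\ge2r$, then
\[
\|b_s[D]\|\le\epsilon\big(2\sigma_t(\nu)+\|s-t\|\big)+C_\epsilon\frac r\nu .
\]
\end{lem}

\begin{proof}
Put $\mu=r/\nu\le1/2$, so that $r/(\nu-m)\le2\mu$. First fix the losses, the tie-breakers and $s$. Let $v$ be the variance of $G_{D\setminus S}(t)$ over a uniform $S\in\TT(D)$, and set
\[
d=|G_D(t)-s|,\qquad x=\sqrt{v/\mu}+d,\qquad\delta=\mu+\epsilon x.
\]
Apply (\ref{eq:low}) and (\ref{eq:up}) at level $s$, with this $\delta$. Both $\BB_-$ and the complement of $\BB_+$ are initial segments of the tie-broken order. Their densities are within $\delta+1/|\TT(D)|\le2\delta$ of $s$. The family $\{S:F(W_S)\le t\}$ is also an initial segment. Each of the first two is therefore obtained from the third by adding or removing a family of density at most $d+2\delta$.

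By the variance bound of Lemma \ref{lem:del}, the variables $d_{\BB_\pm}(D\setminus S)$ have variance at most $2v+8\mu^2(d+2\delta)$. Chebyshev's inequality now gives
\begin{equation}\label{eq:cheb}
|b_s[D]|\le\delta+\frac{2v+8\mu^2d+16\mu^2\delta}{\delta^2}
\le\epsilon x+\Big(17+\frac8\epsilon+\frac2{\epsilon^2}\Big)\mu,
\end{equation}
where we used $v\le\mu x^2$, $d\le x$ and $\delta\ge\max\{\mu,\epsilon x\}$.

It remains to bound $\|x\|$. Since $G_D(t)$ is the mean of $G_{D\setminus S}(t)$ over $S$, the expectation $\EE v$ is the difference between the variances (\ref{eq:hoeffding}) at sizes $\nu$ and $\nu+r$. The quantity $1-\binom\nu j/\binom{\nu+r}j$ is the chance that a random $j$-subset meets $r$ specified points, so it is at most $j\mu$. Using $j\mu^j\le2\mu^2$ for $j\ge2$,
\[
\EE v\le\sum_{j=1}^rj\mu^{j+1}w_j\le\mu\big(\sigma_t(\nu)^2+\mu^2\big).
\]
Together with (\ref{eq:var}), this gives $\|x\|\le2\sigma_t(\nu)+2\mu+\|s-t\|$. Insert this in (\ref{eq:cheb}).
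\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Write $\sigma=\sigma_t$, $\mu=r/n$ and $R_j=\|F(q_j)-t\|$. Constants $C,C'$ depend only on $\alpha$ and $\gamma$. Since $N_{J+1}<Kr$, we have $(1-\gamma)\gamma^{J+1}n<Kr$. Hence
\[
R_J\le1\le C\gamma^{-J}\mu .
\]
This settles the case $J=0$, so assume $J\ge1$.

For $j<J$, put $\nu_j=N_j-r$. Then $\nu_j\ge N_j/2\ge\gamma^jn/8$, so
\[
\sigma_t(\nu_j)\le3\gamma^{-j}\sigma,\qquad r/\nu_j\le8\gamma^{-j}\mu.
\]
Let $e_j=\|t_j-t\|$, with $e_0=0$. Lemma \ref{lem:bias} with $\epsilon=\gamma^3/8$ gives
\[
e_{j+1}\le\tfrac18\big(6\gamma^{-j}\sigma+e_j\big)+C'\gamma^{-j}\mu .
\]
By induction, $e_j\le\gamma^{-j}(\sigma+2C'\mu)$. Lemma \ref{lem:quant} with $\epsilon=1/2$, and the bound on $R_J$, then yield
\[
R_j\le\gamma^{-j}(8\sigma+C\mu),\qquad1\le j\le J.
\]
For the first fold, $t_0=t$. Also $r+1\le2n/K\le\gamma n$, so $\nu_0\ge(1-2\gamma)n$. Lemma \ref{lem:quant} with $\epsilon=\gamma$ gives
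\[
R_0\le\frac{\sigma}{(1-\gamma)\sqrt{1-2\gamma}}+C\mu.
\]
Finally, $\err_t(\qh_t)^2=\sum_j\pi_jR_j^2$ and $\pi_j\le\gamma^{3j}$. Therefore
\[
\err_t(\qh_t)\le\Bigg(\frac1{(1-\gamma)\sqrt{1-2\gamma}}+8\sqrt{\frac\gamma{1-\gamma}}\Bigg)\sigma+C\mu .
\]
Choose $\gamma$ small enough that the coefficient of $\sigma$ is at most $1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\psi=\psi_t$, $\sigma=\sigma_t$, $\mu=r/n$ and $\rho=\err_t(\qh)$. We may assume $\sigma>0$. The function $\psi$ has mean zero and $|\psi|\le r$. So for $|\theta|\le1/r$, the density $1+\theta\psi$ defines a distribution $P_\theta$ in the stated class. All expectations and norms below are under $P$. Put
\[
\Psi_{\rm obs}=\sum_{i\le n}\psi(Z_i),\qquad\Psi_{\rm new}=\sum_{i>n}\psi(Z_i),\qquad H=I_{\{F(\Wn)\le t\}}.
\]
Then $\|\Psi_{\rm obs}\|=n\sigma$ and $\|\Psi_{\rm new}\|=n\sigma\sqrt\mu$. By (\ref{eq:sigma}), $\EE[H\Psi_{\rm new}]=n\sigma^2$. For fixed $y$, we also have $\|I_{\{\Wn\le y\}}-H\|^2=|F(y)-t|$.

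(a) The coverage under $P_\theta$ is a polynomial in $\theta$, and by assumption it is constant. Differentiating at zero and applying Cauchy--Schwarz,
\begin{align*}
0&=\EE\big[(F(\qh)-t)\Psi_{\rm obs}\big]+\EE[H\Psi_{\rm new}]+\EE\big[(I_{\{\Wn\le\qh\}}-H)\Psi_{\rm new}\big]\\
&\ge n\sigma\big(-\rho+\sigma-\sqrt{\mu\rho}\big).
\end{align*}
Thus $\sigma\le\rho+\sqrt{\mu\rho}\le(1+\eta)\rho+\mu/(4\eta)$, which implies the claim.

(b) The claim is trivial unless $\sigma>\mu$. Suppose the coverage is always at least $t$, and take $\theta=-1/(n\sigma)$, so that $|\theta|\le1/r$. Let $M_{\rm obs}$ and $M_{\rm new}$ be the likelihood ratios of the observed and new points. Since $\theta^2\EE\psi(Z_1)^2=1/n$, expanding the products gives $\|M_{\rm obs}\|^2\le e$ and
\[
\|M_{\rm new}-1-\theta\Psi_{\rm new}\|^2=(1+1/n)^r-1-\mu\le\mu^2,\qquad\|M_{\rm new}-1\|^2\le2\mu .
\]
The distribution function $F_\theta$ of $\Wn$ under $P_\theta$ therefore satisfies
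\begin{align*}
F_\theta(y)&=F(y)+\EE[H(M_{\rm new}-1)]+\EE\big[(I_{\{\Wn\le y\}}-H)(M_{\rm new}-1)\big]\\
&\le F(y)-\sigma+\mu+\sqrt{2\mu|F(y)-t|}\\
&\le t-\sigma+2\mu+\tfrac32|F(y)-t|.
\end{align*}
Validity under $P_\theta$ now gives
\[
t\le\EE[M_{\rm obs}F_\theta(\qh)]\le t-\sigma+2\mu+\tfrac32\sqrt e\,\rho .
\]
Since $\frac32\sqrt e<\frac52$, the claim follows. If the coverage is always at most $t$, take $\theta=1/(n\sigma)$ and bound $F_\theta$ from below in the same way.
\end{proof}

\end{document}
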